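# Regret without Optimal-Policy Feedback: Trajectory-Dependent Delays Cost √S in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning in which the record of an episode arrives after a delay, possibly infinite, that may depend on the whole trajectory. In multi-armed bandits, the cost of such delays has no polynomial dependence on the problem size, and an arm with gap $\Delta$ may hide a fraction $c\Delta$ of its outcomes for any $c<1$. We show that both guarantees lose a factor $\sqrt S$ in tabular Markov decision processes with $S$ states per step, and that this exponent is exact. Certified Block Elimination (CBE) has a statistical term $\mathrm{poly}(S,A,H)\sqrt T$ and places no condition on reports from optimal policies. Up to logarithms and powers of the horizon $H$, it tolerates $c=1/\sqrt S$ and pays $\sqrt S\,\bar d$ for mean delay $\bar d$, whatever the number $A$ of actions. Conversely, $c=S^{-1/2+\delta}$ can force linear regret for any prescribed polynomial number of episodes, even with two actions. The same construction shows that tabular reinforcement learning amplifies small departures from the Markov property by $S^{1/2-\delta}$.

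## 1 Introduction

A clinic may receive a treatment record only when the case is closed, and the course of the case can decide when, or whether, this happens. The returned records then misrepresent transitions as well as rewards.

For a single decision the problem is well studied. Lancewicki et al. (2021) show that a delay quantile at level $1-\Theta(\Delta)$ governs regret. Han (2026) removes the dependence on the optimal arm and locates the critical level: $1-c\Delta_i$ suffices for every $c<1$ and fails at $c=1$. Schlisselberg et al. (2026) ask whether bandit guarantees survive when actions share a model. Up to logarithms, mean delay $\bar d$ costs $\bar d$ in multi-armed bandits and $\sqrt n\,\bar d$ in $n$-dimensional linear bandits.

We answer this question for tabular Markov decision processes (MDPs). Treating each policy as an arm preserves Han's threshold, but there are up to $A^{SH}$ arms. The issue is how much selective reporting a learner can tolerate while keeping its statistical cost polynomial.

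Let $\Delta_\pi$ be the gap of policy $\pi$ and $D$ the delay of its report. With $\Gamma=\tilde O(H^3\sqrt S)$, CBE satisfies

$$
R_T\le \tilde O\big(\sqrt{H^7S^4AT}\big)+\tilde O(H)\sum_{u<T}\min\Big\{1,\max_{\pi:\Delta_\pi>0}\big[\Gamma\,{\Pr}^\pi(D>u)-\Delta_\pi\big]_+\Big\}
$$

on every instance (Theorem 1). It groups states into blocks that one policy can test together. Each policy's value is then computed from $\tilde O(\sqrt S)$ blocks per step, so hidden mass is charged only that many times.

Theorem 2 shows that no smaller power of $S$ is possible. Its MDP makes the learner commit to guesses through long fingerprints, which it later compresses to short ones. Small changes to the transitions then build up enough surplus probability to conceal a constant reward. The two theorems determine the exponent of $S$ in the critical quantile level, in the cost of mean delay, and in the cost of permanently missing reports (Corollary 2).

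## 2 Model and Algorithm

### 2.1 Episodes, Reports, and Regret

The MDP has $H$ steps, $A$ actions, state sets $\mathcal S_1,\dots,\mathcal S_{H+1}$ of size at most $S$, and a fixed initial state $s_1$. Each action produces a reward $r_h\ge0$ and a next state from an unknown law. Starting from any state, the rewards sum to at most one.

A policy $\pi$ is a tuple of maps $\pi_h$ from $\mathcal S_h$ to actions. Write $V_h^\pi,Q_h^\pi$ for its value functions, $V^\pi=V_1^\pi(s_1)$, and $\mu_h^\pi$ for its state distribution at step $h$. Let $\pi^*$ be optimal from every state, with values $V_h^*$. Put $\Delta_\pi=V^{\pi^*}-V^\pi$, and let $\Delta_{\min}$ be the smallest positive gap.

In episode $t$ the learner deploys a policy $\pi^t$, which generates an unseen trajectory $\tau_t$ of states, actions and rewards. A delay $D_t\in\mathbb N_0\cup\{\infty\}$ is drawn from an arbitrary unknown kernel given $\tau_t$. The report $(t,\tau_t)$ arrives at the end of episode $t+D_t$. The number $T$ of episodes is known, and

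$$
\Psi_T=\sum_{t\le T}\Delta_{\pi^t},\qquad R_T=\mathbb E\Psi_T .
$$

For $H=1$ this is the reward-dependent bandit model with indexed reports. Our lower bounds also allow randomized, history-dependent policies.

The learner rounds each reward to $y_h\sim\mathrm{Bernoulli}(r_h)$ with an independent coin. We call $o_h=(y_h,s_{h+1})$ the outcome of step $h$ and denote its law by $P_h(\cdot\mid s,a)$.

### 2.2 Certified Block Elimination

Set

$$
L=\lceil\log_2(128SAH^2T)\rceil,\qquad \Gamma=2^{18}H^3L^3\sqrt S .
$$

CBE keeps a product set $\Pi=\Pi_1\times\dots\times\Pi_H$ of policies. It runs phases with accuracies $\varepsilon=1,\frac12,\frac14,\dots$ and parameters

$$
\xi=\frac{4\varepsilon}{\Gamma},\qquad b=560HL\sqrt S\,\xi,\qquad \eta=\frac{\varepsilon}{8H},\qquad n=\Big\lceil\frac{48S^2L}{\xi^2}\Big\rceil. \tag{1}
$$

Within a phase, each $\pi\in\Pi$ has a sub-probability vector $x_h^\pi$ that predicts $\mu_h^\pi$. At the current step $h$, for each scale $\theta\in\{1,2^{-1},\dots,2^{1-L}\}$, let

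$$
X_\theta^\pi=\{s:\theta/2<x_h^\pi(s)\le\theta\}.
$$

A *block* $(B,\sigma,\theta)$ consists of a policy $\sigma\in\Pi$ and a set $B\subseteq X_\theta^\sigma$. It has two associated families of policies.

- Its *tests* are $\sigma$ and the policies $\sigma^{s,a}$ obtained by setting the action at $(h,s)$ to $a$. Here $(s,a)$ ranges over pairs with $s\in B\cap X_\theta^\pi$ and $a=\pi_h(s)$ for some $\pi\in\Pi$.
- Its *hybrids* are $\sigma$ and, for each $\pi\in\Pi$, the policy $\sigma[\pi]$ that uses $\pi_h$ on $B\cap X_\theta^\pi$ at step $h$ and otherwise follows $\sigma$.

There are few tests, but their data describe every hybrid. For $\rho=\sigma[\pi]$, assign a state $s\in B\cap X_\theta^\pi$ to the test $\sigma^{s,\pi_h(s)}$, and every other state to $\sigma$. For $\rho=\sigma$, assign all states to $\sigma$. Let $f^\rho(s,o)$ be the fraction of the assigned test's $n$ episodes that have been reported and have $(s_h,o_h)=(s,o)$. Write $f^\rho(s)=\sum_o f^\rho(s,o)$.

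**Algorithm 1 (CBE).** Initially $\Pi$ contains all policies. In each phase, put $x_1^\pi=\mathbf 1_{s_1}$. For $h=1,\dots,H$, set $F_\theta=\mathcal S_h$ at every scale, perform $L$ rounds of operations 1–4, and then perform operation 5. End the phase with operation 6.

1. **Pack.** At each scale, choose $\sigma\in\Pi$ maximizing the size of $B=X_\theta^\sigma\cap F_\theta$. If $\theta|B|\ge8b$, record the block, remove $B$ from $F_\theta$, and repeat. Otherwise discard what remains of $F_\theta$.
2. **Test.** Play every test of every new block $n$ times.
3. **Wait.** While some hybrid $\rho$ of a new block has $\|f^\rho\|_1<1-3\xi$, play such a hybrid. These episodes are not used as data.
4. **Confirm.** Freeze the measures $f^\rho$. A state $s\in B$ is *confirmed* at scale $\theta$ if $f^\sigma(s)\ge\theta/4$. The unconfirmed states of the new blocks at scale $\theta$ form the next $F_\theta$.
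5. **Propagate.** Policy $\pi$ *keeps* $s$ if $s\in X_\theta^\pi$ was confirmed in a block $(B,\sigma,\theta)$. Let $\hat P_h^\pi(\cdot\mid s)$ be $f^{\sigma[\pi]}(s,\cdot)$ normalized, or any distribution if this row is zero. Sum $x_h^\pi(s)\hat P_h^\pi(\cdot\mid s)$ over kept states. Let $x_{h+1}^\pi$ be the state marginal of this measure and $\hat r_h^\pi$ its mass on $y=1$.
6. **Eliminate.** Put $\hat V(\pi)=\sum_h\hat r_h^\pi$. For a prefix, define $\hat V(\pi_{\le h})$ by maximizing over its continuations in $\Pi$. Simultaneously for all $h$, retain $\phi\in\Pi_h$ if $\hat V(\pi_{<h},\phi)\ge\hat V(\pi_{<h})-2\eta$ for all $\pi\in\Pi$. Skip the update if it would empty $\Pi$.

Operation 3 waits by playing a policy whose reports are overdue. Once suboptimal policies have had time to report, only optimal policies can be overdue, and further waiting is free.

## 3 Guarantees from Suboptimal-Policy Tails

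With an empty maximum equal to zero, define

$$
\lambda_u=\max_{\pi:\Delta_\pi>0}\big[\Gamma\,{\Pr}^\pi(D>u)-\Delta_\pi\big]_+,\qquad \Lambda_T=\sum_{u=0}^{T-1}\min\{1,\lambda_u\}.
$$

Let $Z=13HS^3AL^2\Gamma^2$.

**Theorem 1 (CBE without optimal-policy feedback).** For every MDP and delay kernel, with probability at least $1-1/T$,

$$
\Psi_T\le\min\Big\{12\sqrt{ZT},\ \frac{32Z}{\Delta_{\min}}\Big\}+8HL\,\Lambda_T. \tag{2}
$$

The same bound plus one holds for $R_T$.

CBE receives no information about the delays. As in Han (2026), let $D_c$ be the least $u$ such that ${\Pr}^\pi(D>u)\le c\Delta_\pi$ for all suboptimal $\pi$.

**Corollary 1 (quantiles, means, and missing reports).**

(a) If $c\le1/\Gamma$, then $\Lambda_T\le D_c$.

(b) If every suboptimal policy has mean delay at most $\bar d$, then $\Lambda_T\le\Gamma\bar d(1+\ln T)$.

(c) If every suboptimal policy has ${\Pr}^\pi(D>d)\le\epsilon$, then $\Lambda_T\le d+\Gamma\epsilon T$.

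Parts (a) and (c) follow from the definition of $\Lambda_T$. Part (b) uses ${\Pr}^\pi(D>u)\le\bar d/(u+1)$.

**Table 1. Guarantees and lower bounds, up to logarithms.**

| Result | Condition | Statistical term | Reporting cost |
|---|---|---|---|
| Han (2026), policies as arms | fixed $c<1$ | sum over up to $A^{SH}$ arms | $D_c$ |
| CBE | $c\le1/(H^3\sqrt S)$ | $\sqrt{H^7S^4AT}$ | $HD_c$ |
| CBE | mean delay $\bar d$ | $\sqrt{H^7S^4AT}$ | $H^4\sqrt S\,\bar d$ |
| Every learner | $D_c=0$ at $c=S^{-1/2+\delta}$ | – | $\Omega(T)$ for $T\le S^C$ |
| Every learner | mean delay $\bar d$ | polynomial in $S,A,H$ | $\Omega(S^{1/2-\delta}\bar d)$ |

## 4 Few Blocks per Policy

When a wait ends, each hybrid has only $O(\xi)$ unreported mass. A policy that relies on a block therefore incurs error $O(\xi)$ on the entire block. Testing states separately could give total error $S\xi$. Greedy packing reduces the number of charges to about $\sqrt S$.

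The packing uses predicted state distributions, whose error may far exceed the probability of any single state. Confirmation removes the false predictions. It needs only logarithmically many rounds, which keeps the number of waits free of polynomial factors in $S$ and $A$.

**Lemma 1 (few blocks per policy).** Fix a completed step $h$, and suppose that every block satisfies

$$
\sum_s[x_h^\sigma(s)-f^\sigma(s)]_+\le b. \tag{3}
$$

Then each set $X_\theta^\pi$ meets at most $7\sqrt S$ blocks of scale $\theta$. Its states that are never confirmed at that scale have total $x_h^\pi$-mass at most $8Lb$.

**Proof.** An unconfirmed state of a block contributes more than $\theta/4$ to (3). The block thus has at most $4b/\theta\le|B|/2$ unconfirmed states. Hence $|F_\theta|$ at least halves in each round and is zero after $L$ rounds.

Consider a round that starts with $|F_\theta|=M$. Its blocks are disjoint and have nonincreasing sizes, so at most $\sqrt M$ of them have size at least $\sqrt M$. When the first smaller block is chosen, maximality implies that fewer than $\sqrt M$ states of $X_\theta^\pi$ remain. Thus $X_\theta^\pi$ meets at most $2\sqrt M$ blocks in the round. The total is at most $2\sqrt S\sum_{i\ge0}2^{-i/2}\le7\sqrt S$.

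A state that is never confirmed is discarded in some round. By the stopping rule, the states of $X_\theta^\pi$ discarded in one round have mass less than $8b$. ∎

Dropping states can only lower later predictions. It therefore never contributes to (3), and the losses do not multiply across steps (App. A.2).

## 5 Information Limits

**Theorem 2 (the square root is necessary).** Fix $\delta\in(0,1/2)$ and $C\ge1$. There are a horizon $H$, depending only on $\delta$ and $C$, and arbitrarily large $S$, with $A\le S^\delta$, for which the following holds. Put $\gamma=S^{1/2-\delta}$. For every $\beta\in(0,1]$ and $d\in\{1,2,\dots,\infty\}$, there is a finite family of instances with delays in $\{0,d\}$ and

$$
\Delta_\pi\le\beta,\qquad {\Pr}^\pi(D>0)\le\Delta_\pi/\gamma\qquad\text{for every policy }\pi. \tag{4}
$$

For every $T\le S^C$, every learner has, on some member of the family,

$$
R_T\ge\frac\beta8\min\{T,d\}. \tag{5}
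$$

The theorem also holds with $A=2$ and $H=O_{\delta,C}(\log S)$.

The difficulty is that hiding reports can only remove probability. To imitate an MDP without rewards, a state that pays with probability $1/2$ must be reached about twice as often as it appears to be. This surplus must be present on every trajectory the learner is likely to produce, and it must be created by Markov transitions. Appendix B builds it in stages. Each stage multiplies the surplus by nearly the square root of the number of possible records that the stage leaves in the state.

**Corollary 2 (the exponent is one half).** For a constant $C\ge1$, write $B_C=(SAHL)^CT^{1-1/C}$. Each of the following guarantees is attainable for some $C$ if and only if $g\ge1/2$.

(a) $R_T\le B_C$ whenever $D_c=0$ at $c=S^{-g}(HL)^{-C}$.

(b) $R_T\le B_C+(HL)^CS^g\bar d$ whenever all policies have mean delay at most $\bar d$.

(c) $R_T\le B_C+(HL)^CS^g\epsilon T$ whenever all policies have ${\Pr}^\pi(D>0)\le\epsilon$.

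The same equivalences hold among MDPs with two actions.

**Corollary 3 (every delay tail).** For the sizes in Theorem 2, let $T\le S^C$ and let $\epsilon:\mathbb N_0\to[0,1]$ be nonincreasing. The minimax regret over instances with ${\Pr}^\pi(D>u)\le\epsilon(u)$ for all $\pi,u$ lies between

$$
\frac1{8(1+\ln T)}\sum_{u<T}\min\{1,\gamma\epsilon(u)\}\quad\text{and}\quad 12\sqrt{ZT}+1+8HL\sum_{u<T}\min\{1,\Gamma\epsilon(u)\}.
$$

The construction also has a consequence that involves no delay.

**Corollary 4 (nearly Markov environments).** For the sizes in Theorem 2 and $0<\epsilon\le1/\gamma$, there is a family of history-dependent environments with the following properties. Each is within total variation $\epsilon$ of an associated tabular MDP, under every policy. Any learner that fully observes at most $S^C$ episodes outputs, in some environment, a policy whose expected gap in the associated MDP is at least $\gamma\epsilon/8$.

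## 6 Related Work

Lancewicki et al. (2021) introduce unrestricted reward-dependent delays. The condition $\Pr(D>u)\le c\Delta$ on suboptimal decisions alone is taken from Han (2026). Bounding bias by unobserved mass goes back to Manski (1989). Schlisselberg et al. (2026) fix a sample and wait until most of it has arrived, as we do. Their lower bound depends on linear features, and the corresponding penalty is absent in a tabular problem with one step.

Howson et al. (2023) and Yang et al. (2023) obtain additive delay costs in episodic MDPs when delays are independent of trajectories, so returned data are unbiased. Jin et al. (2022) and Kulkarni et al. (2026) study delayed adversarial MDPs. Lykouris et al. (2021) study corrupted episodes, with a corruption cost polynomial in $S$ and $A$. Step-by-step policy elimination with few batches appears in Qiao et al. (2022).

Square-root amplification of model error is known for linear features (Du et al., 2020; Lattimore et al., 2020) and appears in upper bounds under low Bellman rank (Jiang et al., 2017). Corollary 4 shows that it is unavoidable even for tabular models when error is measured on trajectory laws. The count within one round of Lemma 1 is the familiar square-root argument for universal set cover (Jia et al., 2005). Polynomial fingerprints are standard in interactive proofs (Lund et al., 1992), and the change of transitions in Appendix B is a Doob-type transform.

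## 7 Conclusion and Limitations

With a polynomial statistical budget, trajectory-dependent reporting moves the critical quantile from $1-\Delta$ in bandits to about $1-\Delta/\sqrt S$ in tabular MDPs. The costs of mean delay and of missing reports grow by the same factor. The number of actions enters this factor only through logarithms.

The bounds match in the exponent of $S$. They do not determine the powers of $H$ or the subpolynomial factors, and $\Gamma$ includes powers of $\log T$. The statistical term is not optimized. CBE enumerates policies and is not computationally efficient. Unlike Han's bandit algorithm, it uses the episode index in each report. Theorem 2 excludes every polynomial sample budget but does not give an exponential lower bound.

## References

Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

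Han, Z. (2026). Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494.

Howson, B., Pike-Burke, C., and Filippi, S. (2023). Optimism and delays in episodic reinforcement learning. *AISTATS*.

Jia, L., Lin, G., Noubir, G., Rajaraman, R., and Sundaram, R. (2005). Universal approximations for TSP, Steiner tree, and set cover. *STOC*.

Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. E. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.

Jin, T., Lancewicki, T., Luo, H., Mansour, Y., and Rosenberg, A. (2022). Near-optimal regret for adversarial MDP with delayed bandit feedback. *NeurIPS*.

Kulkarni, A., Nguyen, K., Chang, W., and Dai, Y. (2026). Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214.

Lancewicki, T., Segal, S., Koren, T., and Mansour, Y. (2021). Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*.

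Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4).

Lykouris, T., Simchowitz, M., Slivkins, A., and Sun, W. (2021). Corruption-robust exploration in episodic reinforcement learning. *COLT*.

Manski, C. F. (1989). Anatomy of the selection problem. *Journal of Human Resources*, 24(3).

Qiao, D., Yin, M., Min, M., and Wang, Y.-X. (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*.

Schlisselberg, O., Zhang, M., and Mansour, Y. (2026). Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.

Yang, Y., Zhong, H., Wu, T., Liu, B., Wang, L., and Du, S. S. (2023). A reduction-based framework for sequential decision making with delayed feedback. *NeurIPS*.

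## Appendix A. Upper-Bound Proof

**Roadmap.** Appendix A proves Theorem 1, Appendix B proves Theorem 2, and Appendix C proves Corollaries 2–4.

### A.1 One concentration event for all hybrids

Conditional on the past at its start, a test has $n$ iid episodes. For a test at step $h$, consider the at most $3S^2T$ events

$$
\{(s_h,o_h)=(s,o)\},\qquad \{s_h=s,\ D\le u\}\quad(0\le u<T).
$$

Compute their frequencies over all $n$ episodes, reported or not. By Bernstein's inequality, an event of probability $v$ has frequency within $\sqrt{6vL/n}+3L/n$ of $v$, except with probability $2e^{-3L}$. At most $T$ tests start. These bounds therefore hold together on an event $E$ with failure probability at most $6S^2T^2e^{-3L}\le1/T$. Work on $E$.

For at most $2S^2$ such events whose probabilities sum to at most one, Cauchy–Schwarz bounds the total deviation by

$$
\sqrt{12S^2L/n}+6S^2L/n\le\xi. \tag{A1}
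$$

Fix a hybrid $\rho$ of a block $(B,\sigma,\theta)$. The test assigned to $s$ differs from $\rho$ only at other states of step $h$. Since the delay law is a function of the trajectory, the two policies give the same probability to every event contained in $\{s_h=s\}$.

After $u$ waiting episodes, all test episodes with $D\le u$ have been reported. Hence (A1) gives

$$
\|f^\rho\|_1\ge{\Pr}^\rho(D\le u)-\xi. \tag{A2}
$$

Let $\nu^\rho(s,o)=\mu_h^\sigma(s)P_h(o\mid s,\rho_h(s))$. Define $\bar f^\rho\ge f^\rho$ like $f^\rho$, but including unreported episodes. By (A1), $\|\bar f^\rho-\nu^\rho\|_1\le\xi$. When the wait ends,

$$
\|f^\rho-\nu^\rho\|_1\le\xi+\|\bar f^\rho\|_1-\|f^\rho\|_1\le5\xi. \tag{A3}
$$

### A.2 Prediction errors

Fix a phase. Let $\ell_h^\pi$ be the $x_h^\pi$-mass of states that $\pi$ does not keep, and let

$$
e_h^\pi=\sum_{s\text{ kept}}x_h^\pi(s)\big\|\hat P_h^\pi(\cdot\mid s)-P_h(\cdot\mid s,\pi_h(s))\big\|_1 .
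$$

A stochastic kernel increases neither the $\ell_1$ norm of a vector nor the mass of its positive part. Therefore

$$
\big\|[x_h^\pi-\mu_h^\pi]_+\big\|_1\le\sum_{j<h}e_j^\pi,\qquad \|x_h^\pi-\mu_h^\pi\|_1\le\sum_{j<h}(e_j^\pi+\ell_j^\pi). \tag{A4}
$$

We prove by induction over completed steps that, for all $\pi\in\Pi$,

$$
e_h^\pi\le b/H,\qquad \ell_h^\pi\le8L^2b+S2^{-L}. \tag{A5}
$$

By (A3), (A4) and the induction hypothesis, the left side of (3) is at most $(h-1)b/H+5\xi\le b$. Lemma 1 applies. Summing its mass bound over $L$ scales, and adding the states with $x_h^\pi(s)\le2^{-L}$, gives the bound on $\ell_h^\pi$.

Now fix a block and put $\rho=\sigma[\pi]$. Consider the states that $\pi$ keeps through this block. For such a state, let $\zeta(s)\le2$ be the $\ell_1$ distance in the definition of $e_h^\pi$. The triangle inequality gives

$$
\mu_h^\sigma(s)\zeta(s)\le|\mu_h^\sigma(s)-f^\rho(s)|+\|f^\rho(s,\cdot)-\nu^\rho(s,\cdot)\|_1\le2\|f^\rho(s,\cdot)-\nu^\rho(s,\cdot)\|_1 .
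$$

Confirmation gives $x_h^\pi(s)\le\theta\le4f^\sigma(s)$. Summing over these states and using (A3),

$$
\sum_s x_h^\pi(s)\zeta(s)\le4\sum_s\mu_h^\sigma(s)\zeta(s)+8\|f^\sigma-\nu^\sigma\|_1\le80\xi .
$$

By Lemma 1, $\pi$ uses at most $7L\sqrt S$ blocks. Thus $e_h^\pi\le560L\sqrt S\,\xi=b/H$, proving (A5).

Every phase that starts has $\varepsilon\ge1/T$. Indeed, any preceding phase tested the block $\{s_1\}$ at least $1/\varepsilon$ times. From (1),

$$
L^2b=\frac{2240}{2^{18}}\frac{\varepsilon}{H^2}\ge\frac{\varepsilon}{128H^2}\ge S2^{-L}.
$$

Summing over completed steps therefore gives

$$
\sum_h(e_h^\pi+\ell_h^\pi)\le10HL^2b\le\eta. \tag{A6}
$$

Since $V_h^\pi\in[0,1]$ and $y+V_{h+1}^\pi\in[0,2]$, the Bellman equation yields

$$
\big|\langle x_h^\pi,V_h^\pi\rangle-\hat r_h^\pi-\langle x_{h+1}^\pi,V_{h+1}^\pi\rangle\big|\le e_h^\pi+\ell_h^\pi .
$$

In a completed phase these terms telescope, so $|\hat V(\pi)-V^\pi|\le\eta$ for every $\pi\in\Pi$.

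### A.3 Elimination

We claim that each phase starts with $\pi^*\in\Pi$ and with all gaps in $\Pi$ at most $\varepsilon$. This holds initially.

Suppose it holds in the current phase. Because $\Pi$ is a product, every prefix can be continued by $\pi^*$, and that continuation is optimal. Thus $\hat V(\pi_{<h})$ and $\hat V(\pi_{<h},\pi_h^*)$ are both within $\eta$ of the value of $(\pi_{<h},\pi^*_{\ge h})$. So $\pi_h^*$ is retained.

For any retained policy, summing the $H$ retention inequalities gives $\hat V(\pi)\ge\hat V(\pi^*)-2H\eta$. Its gap is at most $(2H+2)\eta\le\varepsilon/2$, proving the claim.

### A.4 Every played policy has gap at most $4\varepsilon$

Each test or hybrid $\rho$ is obtained from some $\sigma\in\Pi$ by using $\pi_h$ on a set $Y\subseteq X_\theta^\sigma\cap X_\theta^\pi$, where $\pi\in\Pi$. Put

$$
\psi(s)=V_h^*(s)-Q_h^\sigma(s,\pi_h(s))\in[0,1].
$$

Then $\Delta_\rho\le\Delta_\sigma+\sum_{s\in Y}\mu_h^\sigma(s)\psi(s)$. On $Y$ we have $x_h^\sigma\le2x_h^\pi$. Equations (A4) and (A6), applied to the earlier steps, give

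$$
\sum_{s\in Y}\mu_h^\sigma(s)\psi(s)\le2\sum_s\mu_h^\pi(s)\psi(s)+3\eta .
$$

The last sum is the value of $(\pi_{<h},\pi^*_{\ge h})$ minus that of $(\pi_{\le h},\sigma_{>h})$. The second policy belongs to $\Pi$, so the difference is at most $\varepsilon$. Hence $\Delta_\rho\le3\varepsilon+3\eta\le4\varepsilon$.

### A.5 Testing and waiting costs

At one scale, a round has at most $2A|F_\theta|$ tests, and the sizes $|F_\theta|$ sum to at most $2S$ over the rounds. A phase thus has at most $4HLSAn\le Z/\varepsilon^2$ test episodes.

For any $\varepsilon_0>0$, tests in phases with $\varepsilon\ge\varepsilon_0$ cost at most $8Z/\varepsilon_0$. The other tests cost at most $4\varepsilon_0T$. Taking $\varepsilon_0=\sqrt{Z/T}$ gives $12\sqrt{ZT}$. Phases with $4\varepsilon<\Delta_{\min}$ have no regret, so taking $\varepsilon_0=\Delta_{\min}/4$ gives $32Z/\Delta_{\min}$.

Suppose episode $u+1$ of a wait plays $\rho$. The waiting rule and (A2) give ${\Pr}^\rho(D>u)>2\xi$. If $\rho$ is suboptimal, then

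$$
\lambda_u>2\Gamma\xi-4\varepsilon=4\varepsilon .
$$

Each phase has at most $HL$ waits. Summing over the dyadic accuracies, their total regret is at most

$$
HL\sum_{u<T}\sum_\varepsilon4\varepsilon\,\mathbf 1\{4\varepsilon<\lambda_u\}\le HL\sum_{u<T}\min\{8,2\lambda_u\}\le8HL\,\Lambda_T .
$$

This proves (2). The complement of $E$ adds at most one in expectation. ∎

## Appendix B. Lower-Bound Proof

### B.1 The reference MDP

Fix integers $G\ge1$, $J>m\ge1$ and $k\ge1$, and a power of two $q\ge8k$. Actions are the polynomials of degree less than $k$ over $\mathbb F_q$, so $A=q^k$. Two distinct actions agree on at most a fraction $\kappa=k/q\le1/8$ of $\mathbb F_q$.

The state consists of $GJ$ slots $(g,i)$, initially empty. There is also an absorbing dead state. An episode has $G$ stages. Stage $g$ first commits to each of its $J$ slots and then opens each of them.

- **Commit with action $a$.** Draw independent uniform points $z_1,\dots,z_m\in\mathbb F_q$. Store the long fingerprint $(z_j,a(z_j))_{j\le m}$ in the slot.
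- **Open with action $a$.** If $a$ disagrees with the stored fingerprint, move to the dead state. Otherwise draw a uniform $z\in\mathbb F_q$ and replace the slot's content by the short fingerprint $(z,a(z))$.

One final step follows, so $H=2GJ+1$. All rewards are zero. Call this MDP $P_0$. The number of states per step is at most

$$
q^{2J(G-1)+2mJ}+1\le q^{2J(G+m)}. \tag{B1}
$$

### B.2 The hidden MDPs

A secret $p=(p_{g,i})$ assigns an action to every slot. A commitment is *right* if its action is $p_{g,i}$, and *wrong* otherwise. A fingerprint is *true* if it agrees with $p_{g,i}$.

Give a slot weight $1$ if it is empty or true, weight $\kappa$ if it holds a false long fingerprint, and weight $0$ if it holds a false short one. Let $U(s)$ be the product of the weights, with $U=0$ in the dead state. Let $\bar U(s,a)$ be the expectation of $U$ at the next state under $P_0$. Then

$$
\bar U(s,a)\le U(s)\ \text{ always},\qquad \bar U(s,a)\le(\kappa+\kappa^m)U(s)\ \text{ at a wrong commitment}. \tag{B2}
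$$

Indeed, a weight can increase only when a false long fingerprint is opened. Any consistent action then differs from $p_{g,i}$, so the new fingerprint is true with probability at most $\kappa$. A wrong commitment produces a true fingerprint with probability at most $\kappa^m$.

Put $\alpha=6\kappa^m<1$ and $\beta_g=\beta\alpha^{G-g}$ for $0\le g\le G$. In stage $g$, the MDP $P_p$ has transitions

$$
P_p(s'\mid s,a)=P_0(s'\mid s,a)\,\frac{1+\beta_gU(s')}{1+\beta_g\bar U(s,a)}. \tag{B3}
$$

These are Markov probabilities, and each is at most twice its reference value. At the final step $U\in\{0,1\}$, and the reward is Bernoulli with mean $\beta U/(1+\beta)$. Other rewards are zero. Playing the secret keeps $U=1$, so the optimal value is $\beta/(1+\beta)\in[\beta/2,\beta]$.

### B.3 Likelihood domination

Call a trajectory *ordinary* if every stage has at least $m$ wrong commitments, and *exceptional* otherwise. Write $P_0(\tau)$ and $P_p(\tau)$ for the products of transition and reward probabilities along $\tau$.

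**Lemma B.1.** Every ordinary trajectory satisfies $P_p(\tau)\ge(1-\beta_0)P_0(\tau)$.

**Proof.** Assume $P_0(\tau)>0$. Let $U_g\in\{0,1\}$ be the value of $U$ after stage $g$, with $U_0=1$. We show that the likelihood ratio of stage $g$ is at least

$$
\frac{1+\beta_gU_g}{1+\beta_{g-1}U_{g-1}}. \tag{B4}
$$

If $U_{g-1}=0$, then $U$ stays zero, and both quantities equal one. Otherwise, by (B3), the ratio equals

$$
\frac{1+\beta_gU_g}{1+\beta_g}\prod_{(s,a)\text{ in stage }g}\frac{1+\beta_gU(s)}{1+\beta_g\bar U(s,a)}.
$$

Every factor in the product is at least one by (B2).

Before the $i$th wrong commitment of the stage, none of the stage's slots has been opened, so $U(s)\ge\kappa^{i-1}$. The function $v\mapsto(1+\beta_gv)/(1+\beta_g(\kappa+\kappa^m)v)$ is increasing. That commitment therefore contributes at least

$$
\frac{1+\beta_g\kappa^{i-1}}{1+\beta_g\kappa^i+\beta_g\kappa^{m+i-1}}\ge\frac{1+\beta_g\kappa^{i-1}}{1+\beta_g\kappa^i}\,e^{-\beta_g\kappa^{m+i-1}}.
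$$

Multiplying over $i=1,\dots,m$, the product is at least

$$
\frac{1+\beta_g}{1+\beta_g\kappa^m}\,e^{-2\beta_g\kappa^m}\ge(1+\beta_g)e^{-\beta_{g-1}/2}\ge\frac{1+\beta_g}{1+\beta_{g-1}}.
$$

Here we used $\beta_{g-1}=6\kappa^m\beta_g$ and $\ln(1+v)\ge v/2$ on $[0,1]$. This proves (B4).

The stage bounds telescope to $(1+\beta U_G)/(1+\beta_0)$. Since $P_0(\tau)>0$, the final reward is zero, and it contributes the ratio $1/(1+\beta U_G)$. The total is at least $1/(1+\beta_0)\ge1-\beta_0$. ∎

### B.4 The delay kernel

Report exceptional trajectories immediately. Report an ordinary trajectory $\tau$ with $P_p(\tau)>0$ immediately with probability

$$
(1-\beta_0)P_0(\tau)/P_p(\tau), \tag{B5}
$$

and otherwise give it delay $d$. Lemma B.1 shows that (B5) is a probability.

It suffices to check (4) for deterministic history-dependent policies, since randomized policies are mixtures of these. Let $w_p(\pi)$ be the probability that $\pi$ makes a wrong commitment in stage 1. Before that action, the ratio in (B3) is one. Thus $w_p(\pi)$ is the same under $P_0$ and $P_p$.

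Given a first wrong commitment in stage 1, its long fingerprint is true with $P_p$-probability at most $2\kappa^m$. If it is false, the short fingerprint is true with probability at most $2\kappa$. So the episode ends with $U=1$ with conditional probability at most $4\kappa\le1/2$. Hence

$$
\Delta_\pi\ge\beta\,w_p(\pi)/4. \tag{B6}
$$

Define $\pi^\circ$ to follow $\pi$ until $\pi$ is about to make right commitment number $J-m+1$ in some stage. From then on, $\pi^\circ$ makes only wrong commitments. All trajectories of $\pi^\circ$ are ordinary, and they include all ordinary trajectories of $\pi$.

Let $\omega$ be the prefix of an ordinary trajectory of $\pi$ that ends with its first wrong commitment. This action lies in stage 1, so $P_p(\omega)=P_0(\omega)$. By (B5), the probability under $\pi^\circ$ of following $\omega$ and reporting immediately is $(1-\beta_0)P_0(\omega)$. The delayed extensions of $\omega$ thus have mass $\beta_0P_0(\omega)$ under $\pi^\circ$, and no more under $\pi$. Summing over $\omega$ and using (B6),

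$$
{\Pr}^\pi(D>0)\le\beta_0w_p(\pi)\le4\alpha^G\Delta_\pi. \tag{B7}
$$

### B.5 Indistinguishability

Put $T_0=A^{J-m}2^{-6GJ}$, assume $T\le T_0$, and let $t=\min\{T,d\}$. No delayed report affects the first $t$ decisions. For these decisions, each earlier episode has produced either an immediate trajectory or silence.

In the reference experiment, trajectories follow $P_0$ and are silenced independently with probability $\beta_0$. By (B5), this experiment and instance $p$ give the same probability to every ordinary report. For a fixed policy, the total variation distance between their one-episode observation laws is therefore at most the larger of their probabilities of an exceptional trajectory. By (B3), it is at most $2^{2GJ}$ times the reference probability.

Draw $p$ uniformly. In the reference experiment, the whole run is independent of $p$. An exceptional episode requires more than $J-m$ right commitments in some stage, which has probability at most $G2^JA^{-(J-m)}$. Couple the two experiments episode by episode until they first differ. Averaged over $p$, the total variation distance between their first $t$ episodes is at most

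$$
t\,2^{2GJ}G2^JA^{-(J-m)}\le2^{-2GJ}\le1/4. \tag{B8}
$$

In the reference experiment, $t^{-1}\sum_{j\le t}w_p(\pi^j)$ has mean $1-A^{-J}\ge3/4$. This quantity lies in $[0,1]$, so its mean under the random hidden instance is at least $1/2$. By (B6), some secret gives $R_T\ge\beta t/8$.

### B.6 Parameters and two actions

For an integer $N\ge2$, take

$$
J=N^3,\qquad m=N^3-N^2,\qquad G=N^4,\qquad k=N^6,\qquad S=q^{2N^7+3N^6}.
$$

Then $S$ is at least $A$ times the bound (B1). With constants depending only on $N$,

$$
A=S^{1/(2N+3)},\qquad \frac{1}{4\alpha^G}=\Theta\big(S^{(N-1)/(2N+3)}\big),\qquad T_0=\Theta\big(S^{N^2/(2N+3)}\big).
$$

Choose $N$ so that these three exponents are respectively below $\delta$, above $1/2-\delta$, and above $C$. For all large powers of two $q$, (B7) gives (4), and B.5 gives (5). The horizon $2N^7+1$ does not depend on $q$.

For two actions, let the learner spell each polynomial one bit at a time, with the state storing the bits entered so far. This multiplies the number of states by at most $q^k$, which our choice of $S$ allows. It multiplies the horizon by at most $k\log_2q$. Trajectories and history-dependent policies correspond exactly between the two versions, so the conclusions are unchanged. ∎

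## Appendix C. Consequences of the Lower Bound

**Proof of Corollary 2.** For $g\ge1/2$, apply Theorem 1 and Corollary 1 with a sufficiently large $C$.

For $g<1/2$, suppose a guarantee holds, and enlarge $C$ to an integer. Apply Theorem 2 with $\delta<1/2-g$, $\beta=1$, exponent $3C^2$, and $d=T=S^{3C^2}$. As $S$ grows, $HL$ is polylogarithmic in $S$ in both versions of the theorem. Thus $B_C=o(T)$ and $(HL)^CS^g=o(\gamma)$.

By (4), the instances eventually satisfy the condition in (a). They satisfy the condition in (b) with $\bar d=T/\gamma$, and the condition in (c) with $\epsilon=1/\gamma$. Each guarantee would give regret $o(T)$, contradicting $R_T\ge T/8$. ∎

**Proof of Corollary 3.** The upper bound is Theorem 1. For each $u<T$ with $\epsilon(u)>0$, apply Theorem 2 with $d=u+1$ and $\beta=\min\{1,\gamma\epsilon(u)\}$. By (4) and monotonicity, these instances respect the tail bound. The minimax regret $R^*$ therefore satisfies

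$$
\min\{1,\gamma\epsilon(u)\}\le\frac{8R^*}{u+1}.
$$

Summing over $u$ gives the lower bound. ∎

**Proof of Corollary 4.** Take $\beta=\gamma\epsilon$. Let the environment $\mathcal E_p$ follow $P_0$ until an action makes the trajectory exceptional, and follow $P_p$ from that action onward.

Fix a deterministic history-dependent policy $\pi$, and cut each trajectory at that action if it occurs. After the cut, $\mathcal E_p$ and $P_p$ use the same kernels. Their total variation distance therefore equals that of the cut trajectories. The two cut laws are images, under one map, of the trajectory laws of $\pi^\circ$ in $P_0$ and $P_p$. By Lemma B.1, their distance is at most $\beta_0\le\beta/\gamma=\epsilon$. Convexity extends this bound to randomized policies.

The environments $\mathcal E_p$ and $P_0$ agree until an exceptional trajectory occurs, so (B8) applies to the fully observed run. Under $P_0$, the output policy $\hat\pi$ is independent of $p$, and $\mathbb E w_p(\hat\pi)\ge3/4$. Under the random environment $\mathcal E_p$, this mean is at least $1/2$. Equation (B6) then gives expected gap at least $\beta/8=\gamma\epsilon/8$ for some $p$. ∎
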